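\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\thv}{\boldsymbol{\theta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{recalled}{Theorem 1}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof that exponentially many initializations avoid barren plateaus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kulshrestha \emph{et al.} recently showed that a circuit of single-qubit rotations and diagonal entangling gates has no barren plateau for local observables if each angle is drawn from a narrow Gaussian centered at $0$ or $\pi$, whichever centers are chosen. Their proof builds on a second-moment analysis of the gradient through the whole circuit. Here we give a self-contained proof that takes less than a page. We average over every layer except the last. The entangling gates then disappear and a product state remains, so the problem reduces to the three coordinates of one rotated Bloch vector. The argument covers arbitrary diagonal gates, arbitrary real coefficients in the observable and any even distribution of the angles. For a sum of Pauli strings of weight at most $k$ and a circuit of depth $L$, it gives a loss variance in $\Omega(L^{-2k})$. We show that this exponent is optimal.
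\end{abstract}

\maketitle

\section{Introduction}

A parametrized quantum circuit (PQC) can be trained efficiently only if its loss varies by an amount that polynomially many measurements can resolve. For deep circuits with uniformly random angles, the variance of the loss is typically exponentially small in the number of qubits $n$. This is the barren plateau phenomenon~\cite{mcclean,review}. One remedy is to keep the circuit and draw its initial angles from a narrow distribution.

Two lines of work on this remedy are relevant to us. The first follows second moments gate by gate through a specific ansatz of depth $L$, with angles of size $1/\sqrt L$. In this way Zhang \emph{et al.}~\cite{zhang} bounded the mean squared gradient for one Pauli string, $CZ$ entanglers and centered Gaussians. Wang \emph{et al.}~\cite{wang} treated sums of Pauli strings with coefficients $+1$ under centered uniform angles, by proving that the cross terms are non-negative. Shi and Shang~\cite{shi} allowed both signs by tailoring Gaussian mixtures in the last layer to the observable. Hirviniemi \emph{et al.}~\cite{hirviniemi} bounded the loss variance under Gaussian angles, and pointed out that the entanglers only need to be diagonal. The second line treats general circuits near a point where the loss has curvature~\cite{puig,mhiri}, using widths that shrink with the total number of parameters.

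Kulshrestha \emph{et al.}~\cite{source} showed that a good initialization is far from unique. By their Theorem~3, the result that gives their paper its title, each Gaussian can be centered at either $0$ or $\pi$, and the loss variance is inverse polynomial for all of these exponentially many choices. Their proof belongs to the first line. It extends two second-moment lemmas of Ref.~\cite{zhang} to the new centers, refers to Ref.~\cite{zhang} for the passage through the layers, and then cites a relation between gradient and loss variances. The theorem of Ref.~\cite{zhang} concerns one Pauli string and $CZ$ gates, so along this route one must also control cross terms and non-Clifford entanglers.

In this work we prove the theorem of Ref.~\cite{source} without gradients, and without passing a second moment through any entangling gate. The observation behind the proof is that \emph{the last layer alone produces enough variance, even after the rest of the circuit has been replaced by its average}. That average is a diagonal product state, so only a one-qubit calculation is left.

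The tools we use are standard. Bounding a loss variance by that of a conditional expectation is a step in Refs.~\cite{puig,mhiri}, and variance bounds that come from the end of a circuit are known for non-unital noise~\cite{mele}. That a symmetrically distributed rotation averages to a Pauli channel appears in Ref.~\cite{heyraud} and in Ref.~\cite{source}, whose Max-Cut example also uses it to remove diagonal gates from a first moment. Our last step is the orthogonal decomposition of Hoeffding~\cite{hoeffding,efron}. Orthogonality between Pauli terms has been exploited for fully random gates in Refs.~\cite{uvarov,letcher}. Our contribution is to see that these tools together give the whole variance bound.

Section~\ref{sec:framework} fixes the setting. Section~\ref{sec:results} states the variance bound, shows that its dependence on the depth is optimal, and compares the resulting initializations. Section~\ref{sec:discussion} discusses the scope of the method. The proofs are in the appendices, and Appendix~\ref{app:main} contains the entire proof of the main theorem.

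\section{Framework}\label{sec:framework}

We use the circuit and input state of Ref.~\cite[Theorem~3]{source}, with the layers numbered in the order in which they act.

\subsection{Parameterized quantum circuit}\label{sec:pqc}

Write $R_\mu(\theta)=e^{-i\theta\sigma_\mu/2}$. The circuit is
\begin{equation}\label{eq:circuit}
U(\thv)=U_LV_L\cdots U_1V_1\,,\qquad
U_l=\bigotimes_{j=1}^n R_x(\theta_{1,j,l})\,R_z(\theta_{2,j,l})\,R_x(\theta_{3,j,l})\,,
\end{equation}
where each $V_l$ is any $n$-qubit unitary that is diagonal in the computational basis. The input is $\rho=(|0\rangle\langle0|)^{\otimes n}$, and the loss is
\begin{equation}
\LC(\thv)=\Tr[U(\thv)\rho\, U^\dagger(\thv)\,O]\,,\qquad O=\sum_{p\neq0}c_p\,\sigma_p\neq 0\,,\qquad c_p\in\mathbb{R}\,.
\end{equation}
Here $p\in\{0,x,y,z\}^n$ labels the Pauli string $\sigma_p=\sigma_{p_1}\otimes\cdots\otimes\sigma_{p_n}$, with $\sigma_0=\openone$. Its weight $|p|$ is the number of nonzero entries of $p$, and $k$ denotes the largest weight for which some $c_p$ is nonzero. An identity term in $O$ would not affect the variance, so we omit it. No geometric locality is assumed.

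\subsection{Barren plateaus}

An initialization is a probability distribution for $\thv$. It has a barren plateau if $\Var[\LC]$ is exponentially small in $n$, and it is barren plateau-free if $\Var[\LC]\in\Omega(1/\poly(n))$. The only general fact about variances that we need is that partial averaging cannot increase them. If $\thv_L$ denotes the angles of $U_L$, the law of total variance gives
\begin{equation}\label{eq:total}
\Var[\LC]\geq\Var[F]\,,\qquad F=\E[\LC\,|\,\thv_L]\,.
\end{equation}

\subsection{Even initializations}

\begin{definition}[Even initialization]
Let $a,s\in[0,1]$. An initialization is $(a,s)$-even if the angles are independent, and each angle $\theta$ has the same distribution as $-\theta$ modulo $2\pi$ and satisfies
\begin{equation}
|\E\cos\theta|\geq a\,,\qquad \E\sin^2\theta\geq s\,.
\end{equation}
\end{definition}

Different angles may have different distributions. Since $-\pi\equiv\pi$ modulo $2\pi$, a Gaussian centered at $\pi$ is even, just like one centered at $0$. Thus the choice of centers needs no separate treatment.

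\section{Analytical results}\label{sec:results}

\subsection{Exponentially many initializations}

The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
In the setting of Sec.~\ref{sec:pqc}, every $(a,s)$-even initialization satisfies
\begin{equation}\label{eq:main}
\Var[\LC]\geq\big(s\,a^{2L}\big)^{2k}\,C(O)\,,\qquad
C(O)=\max\Big\{\sum_{|p|=k}c_p^2\,,\ \ n^{1-k}\max_p c_p^2\Big\}\,.
\end{equation}
In particular, let $k\in\OC(1)$, and let the angles be independent Gaussians with standard deviation $\varsigma\in\Theta(1/\sqrt L)$. Then $\Var[\LC]\in\Omega(C(O)/L^{2k})$, uniformly over the gates $V_l$ and the $2^{3nL}$ choices of centers in $\{0,\pi\}$.
\end{theorem}

A sum of Pauli strings has $C(O)\geq1$. Hence $\Var[\LC]\in\Omega(1/\poly(n))$ at every polynomial depth, which is Theorem~3 of Ref.~\cite{source}. The restriction to polynomial depth is implicit there, and we show in Sec.~\ref{sec:depth} that it is necessary.

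The second entry of $C(O)$ extends this conclusion to every weighted sum with $\max_p|c_p|\in\Omega(1/\poly(n))$. No weaker normalization would do, since $|\LC|\leq(3n+1)^k\max_p|c_p|$.

The proof has three steps. First, the averaged state entering the last layer is a product of Bloch vectors along the $z$ axis, each of length at least $a^{2L-2}$. Second, the last layer tilts these vectors independently, and gives each of them three uncorrelated coordinates of variance at least $(sa^{2L})^2$. Third, $F$ is a polynomial of degree $k$ in these coordinates, and its monomials become orthogonal once the coordinates are centered. This also explains the width $1/\sqrt L$, which balances the size of the tilt, $s\approx\varsigma^2$, against the damping, $a^{2L}=e^{-L\varsigma^2}$.

To treat another distribution, one only has to estimate $a$ and $s$.

\begin{example}[Uniform windows]
Draw each angle independently and uniformly from $[\theta^*-r,\theta^*+r]$, with its own center $\theta^*\in\{0,\pi\}$ and with $0<r\leq1$. Then $|\E\cos\theta|=(\sin r)/r\geq1-r^2/6\geq e^{-r^2/3}$. Also $\E\sin^2\theta\geq r^2/12$, because $|\sin t|\geq|t|/2$ on $[-1,1]$. For $r\in\Theta(1/\sqrt L)$ and $k\in\OC(1)$, Eq.~\eqref{eq:main} again gives $\Var[\LC]\in\Omega(C(O)/L^{2k})$. This proves the uniform variant mentioned in Ref.~\cite{source}.
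\end{example}

\subsection{Optimal dependence on the depth}\label{sec:depth}

Equation~\eqref{eq:total} discards the fluctuations of all layers but one. The next theorem, proved in Appendix~\ref{app:sharp}, shows that this does not change the worst-case scaling.

\begin{theorem}\label{th:sharp}
Let $k$ divide $n$, and let the angles be independent Gaussians with standard deviation $\varsigma$ and centers in $\{0,\pi\}$. There are diagonal gates $V_l$ and a Pauli string $O$ of weight $k$ such that
\begin{equation}\label{eq:sharp}
\Var[\LC]\leq\big(\varsigma^4+q^{\,n/k-1}\big)^k\,,\qquad q=\tfrac12\big(1+e^{-4(L-1)\varsigma^2}\big)\,.
\end{equation}
\end{theorem}

For fixed $k$, $L\geq2$ and $\varsigma\in\Theta(1/\sqrt L)$, the right-hand side is $\OC(L^{-2k})+e^{-\Omega(n)}$. So the exponent $2k$ in Theorem~\ref{th:main} cannot be lowered. Moreover, for general diagonal gates, no inverse-polynomial bound in $n$ can hold at superpolynomial depth.

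\subsection{Comparing initialization strategies}

Reference~\cite{source} also shows that barren plateau-free initializations can be inequivalent. For completeness we derive this too, by essentially its method. Let $\overline O=\E[U^\dagger OU]$, and let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the norms of the vector of Pauli coefficients. The \emph{gap} between two initializations is the $\|\cdot\|_1$ distance between their operators $\overline O$. A one-design has $\overline O=0$, so the gap from a one-design is $\|\overline O\|_1$. The following bound is Theorem~2 of Ref.~\cite{source}. A brief proof is in Appendix~\ref{app:gap}.

\begin{proposition}\label{prop:gap}
For any circuit made of fixed unitaries and Pauli rotations $e^{-i\theta_tG_t/2}$ with independent angles, $\|\overline O\|_1\geq\|O\|_2\prod_t|\E e^{i\theta_t}|$.
\end{proposition}

For the circuit of Eq.~\eqref{eq:circuit} and a diagonal observable, the gaps can be found exactly.

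\begin{example}[Max-Cut]
Let $O=\sum_{(i,j)\in E}\sigma_z^{(i)}\sigma_z^{(j)}$ for a connected graph on $n$ vertices, and take the Gaussians of Theorem~\ref{th:main}. Diagonal gates commute with every term, and an averaged $R_x$ gate on qubit $j$ multiplies $\sigma_z^{(j)}$ by $\E\cos\theta=\pm e^{-\varsigma^2/2}$. Therefore
\begin{equation}
\overline O=e^{-2L\varsigma^2}\sum_{(i,j)\in E}\epsilon_i\epsilon_j\,\sigma_z^{(i)}\sigma_z^{(j)}\,,
\end{equation}
where $\epsilon_j=-1$ if an odd number of the $R_x$ gates on qubit $j$ are centered at $\pi$, and $\epsilon_j=1$ otherwise. The edge signs determine $(\epsilon_1,\dots,\epsilon_n)$ up to a global sign. We thus obtain $2^{n-1}$ initializations with pairwise gaps at least $2e^{-2L\varsigma^2}\in\Omega(1)$. By Theorem~\ref{th:main}, each has loss variance in $\Omega(|E|/L^4)$.
\end{example}

\section{Discussion}\label{sec:discussion}

In Ref.~\cite{source}, first moments serve as a diagnostic, and the variance bound is obtained by a separate second-moment argument. We have seen that first moments are enough for all of the circuit except its last layer of single-qubit gates. Because the averaged state stays diagonal, the range and form of the entanglers play no role. The centers only change signs, which the bound does not see.

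The method has limits. Equation~\eqref{eq:main} is a worst-case bound, and particular circuits and observables can have a larger variance. It does not control individual derivatives in the early layers, so it does not address the separate result of Ref.~\cite[Theorem~4]{source} on Max-Cut gradients. Like any statement about the initial variance, it leaves open how good a minimum the training will reach.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{recalled}[restated]
Every $(a,s)$-even initialization satisfies $\Var[\LC]\geq\lambda^kC(O)$, where $\lambda=(sa^{2L})^2$. For $k\in\OC(1)$ and independent Gaussians with centers in $\{0,\pi\}$ and $\varsigma\in\Theta(1/\sqrt L)$, this bound is in $\Omega(C(O)/L^{2k})$.
\end{recalled}

\begin{proof}
\emph{Step 1: Average everything before $U_L$.} The angles are independent, so we can average one gate at a time. We claim that the averaged state always has the form
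\begin{equation}\label{eq:product}
\bigotimes_{j=1}^n\tfrac12(\openone+m_j\sigma_z)\,.
\end{equation}
The input has this form with $m_j=1$. Such a state is diagonal, so $V_l$ and $R_z$ leave it unchanged. Since $R_x(\theta)\sigma_zR_x^\dagger(\theta)=\cos\theta\,\sigma_z-\sin\theta\,\sigma_y$ and $\E\sin\theta=0$, an averaged $R_x$ gate on qubit $j$ multiplies $m_j$ by $\E\cos\theta$. Each qubit meets $2L-2$ such gates before $U_L$. Hence the averaged state entering $U_L$ is given by Eq.~\eqref{eq:product}, with constants $m_j$ such that $a^{2L-2}\leq|m_j|\leq1$.

\emph{Step 2: Rotate one qubit.} Let $U_L$ act on qubit $j$ as $R_x(\alpha)R_z(\beta)R_x(\gamma)$. It takes the Bloch vector $(0,0,m_j)$ to
\begin{equation}\label{eq:bloch}
\begin{pmatrix}v_{j,x}\\ v_{j,y}\\ v_{j,z}\end{pmatrix}
=m_j\begin{pmatrix}
\sin\beta\sin\gamma\\
-\sin\alpha\cos\gamma-\cos\alpha\cos\beta\sin\gamma\\
-\sin\alpha\cos\beta\sin\gamma+\cos\alpha\cos\gamma
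\end{pmatrix}.
\end{equation}
In the five monomials on the right, the sets of angles that appear in a sine are $\{\beta,\gamma\}$, $\{\alpha\}$, $\{\gamma\}$, $\{\alpha,\gamma\}$ and $\emptyset$. These sets are distinct, so the product of two different monomials is odd in some angle and has mean zero. The first four monomials have mean zero for the same reason. The five are therefore pairwise uncorrelated, and so are $v_{j,x}$, $v_{j,y}$ and $v_{j,z}$. Keeping only the variance of the first monomial in each row, and using $\E\cos^2\theta\geq a^2$, we get
\begin{equation}\label{eq:onequbit}
\Var[v_{j,\mu}]\geq m_j^2\,s^2a^2\geq\lambda\,,\qquad \mu=x,y,z\,.
\end{equation}

\emph{Step 3: Multiply over qubits.} Given $\thv_L$, the averaged output is the product state with Bloch vectors~\eqref{eq:bloch}. Set $u_{j,\mu}=v_{j,\mu}-\E v_{j,\mu}$ and $u_p=\prod_{j:\,p_j\neq0}u_{j,p_j}$. Substituting $v=u+\E v$ and expanding defines coefficients $d_p$ with
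\begin{equation}\label{eq:F}
F=\E[\LC\,|\,\thv_L]=\sum_pc_p\prod_{j:\,p_j\neq0}v_{j,p_j}=\sum_{|p|\leq k}d_p\,u_p\,.
\end{equation}
By Step~2, the variables $1,u_{j,x},u_{j,y},u_{j,z}$ are orthogonal for each $j$. Variables on different qubits are independent. Hence the $u_p$, including $u_0=1$, are orthogonal, and $\E u_p^2\geq\lambda^{|p|}\geq\lambda^k$ for $|p|\leq k$. By Eq.~\eqref{eq:total},
\begin{equation}\label{eq:parseval}
\Var[\LC]\geq\Var[F]\geq\lambda^k\sum_{p\neq0}d_p^2\,.
\end{equation}
Shifting the variables of a polynomial does not change its top-degree coefficients. So $d_p=c_p$ for $|p|=k$, and $\Var[\LC]\geq\lambda^k\sum_{|p|=k}c_p^2$.

For the second entry of $C(O)$, undo the shift. Only the $z$ coordinates were shifted, each by at most $1$. So for $p\neq0$, the coefficient $c_p$ is a linear combination, with weights in $[-1,1]$, of those $d_{p'}$ for which $p'$ arises from $p$ by turning at most $k-1$ zeros into $z$. As $p$ has at most $n-1$ zeros, there are at most $n^{k-1}$ such $p'$. The Cauchy--Schwarz inequality gives $c_p^2\leq n^{k-1}\sum_{p'\neq0}d_{p'}^2$. Together with Eq.~\eqref{eq:parseval}, this proves $\Var[\LC]\geq\lambda^kC(O)$.

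Finally, independent Gaussians centered at $0$ or $\pi$ are $(a,s)$-even with $a=e^{-\varsigma^2/2}$ and $s=(1-e^{-2\varsigma^2})/2$. For $\varsigma\in\Theta(1/\sqrt L)$ we then have
\[
s\,a^{2L}=e^{-(L+1)\varsigma^2}\sinh(\varsigma^2)\geq\varsigma^2e^{-(L+1)\varsigma^2}\in\Omega(1/L)\,.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

We construct diagonal gates and a Pauli string of weight $k$ that satisfy Eq.~\eqref{eq:sharp}.

\begin{proof}
Split the qubits into $k$ blocks of size $b=n/k$. Take $V_l=\openone$ for $l<L$, and let $V_L$ apply a $CZ$ gate between the first qubit of each block and every other qubit of that block.\footnote{To make every $V_l$ entangling, add two more qubits and apply a $CZ$ gate between them in each layer. The loss does not change.} Let $O$ be the product of $\sigma_x$ on the first qubits of the blocks. The loss is a product of $k$ independent factors, one for each block. Since $\Var[\LC]\leq\E\LC^2$, it suffices to show that each factor $f$ has $\E f^2\leq\varsigma^4+q^{b-1}$.

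Put $s=\E\sin^2\theta=(1-e^{-2\varsigma^2})/2\leq\varsigma^2$. Before $V_L$, the qubits are in a product state with independent Bloch vectors $(x_j,y_j,z_j)$. An $R_z$ gate preserves $z_j$, while an $R_x$ gate replaces it by $z_j'=z_j\cos\theta+y_j\sin\theta$. As $y_j^2\leq1-z_j^2$,
\begin{equation}
\E z_j'^2-\tfrac12=(1-s)\,\E z_j^2+s\,\E y_j^2-\tfrac12\leq e^{-2\varsigma^2}\big(\E z_j^2-\tfrac12\big)\,.
\end{equation}
Starting from $z_j=1$ and applying this $2L-2$ times gives $\E z_j^2\leq q$ just before $V_L$.

Number the qubits of a block $1,\dots,b$, and set $\Pi=z_2\cdots z_b$. After $V_L$, qubit $1$ has Bloch vector $(x_1\Pi,\,y_1\Pi,\,z_1)$. Applying the last gates $R_x(\alpha)R_z(\beta)R_x(\gamma)$ and reading off the $x$ coordinate yields
\begin{equation}
f=\Pi\,(x_1\cos\beta-y_1\sin\beta\cos\gamma)+z_1\sin\beta\sin\gamma\,.
\end{equation}
The product of the two terms is odd in $\gamma$, so it has mean zero. The expression in parentheses has modulus at most $1$. Hence $\E f^2\leq\E\Pi^2+s^2\leq q^{b-1}+\varsigma^4$.
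\end{proof}

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

\begin{proof}
Consider the map $A\mapsto e^{i\theta G/2}Ae^{-i\theta G/2}$ on Hermitian operators, where $G$ is a Pauli string. It fixes the strings that commute with $G$. On the real span of the other strings it equals $\cos\theta+J\sin\theta$, where $J:A\mapsto iGA$ is an isometry of that span. Since $J^2=-1$, we have $J^{T}=-J$. The average $\E\cos\theta+J\,\E\sin\theta$ is therefore $|\E e^{i\theta}|$ times an isometry. So an averaged rotation multiplies $\|A\|_2$ by a factor of at least $|\E e^{i\theta}|$, while fixed unitaries preserve $\|A\|_2$. Averaging gate by gate and using $\|\cdot\|_1\geq\|\cdot\|_2$ proves the claim.
\end{proof}

\end{document}
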